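# Undecidability of strong convergence for relaxed extragradient schemes with finite memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational inequality; Relaxed extragradient method; Metric projection; Convergence region; Undecidability

**Abstract.** We ask for the exact parameter values at which a scheme of relaxed extragradient type converges strongly, for all data in all real Hilbert spaces, to a common solution of a general system of variational inequalities and a fixed point problem. If the scheme may store finitely many points, these values can form the union of any effectively open set and any effectively closed set in a cube. Thirteen additional projections per step suffice, and all coefficients except the viscosity weight are constant. Hence no algorithm decides whether a strong convergence theorem of this form is true. If ZFC is consistent, some true ones have no proof in ZFC. The counterexamples used are infinite-dimensional. We also consider gradient methods with constant coefficients and several evaluations per step on smooth strongly convex functions. Their regions of dimension-independent linear convergence are exactly the effectively open sets.

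## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. For $A:C\to H$, let $VI(A,C)$ be the set of points $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Takahashi and Toyoda [1] approximated points of $VI(A,C)$ that are fixed by a nonexpansive mapping. Nadezhkina and Takahashi [2] did so with the extragradient step of Korpelevich [3]. Extending a problem of Verma [4], Ceng, Wang and Yao [5] studied the system

$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.2}$$

To find a solution with $x^*$ fixed by a strict pseudocontraction $S$, Yao, Liou and Kang [6] took a contraction $Q$ and proved strong convergence of

$$\begin{cases}z_n=P_C(x_n-\mu Bx_n),\\ y_n=\alpha_nQx_n+(1-\alpha_n)P_C(z_n-\lambda Az_n),\\ x_{n+1}=\beta_nx_n+\gamma_nP_C(z_n-\lambda Az_n)+\delta_nSy_n.\end{cases}\tag{1.3}$$

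Each of these convergence theorems treats one scheme and gives sufficient conditions on its parameters. One would like necessary and sufficient conditions, and a general procedure for finding them.

There are reasons to expect such a procedure. For the standard operator classes, the worst case over finitely many steps is the value of a semidefinite program [7–9]. Convergence certificates [10,11] and periodic counterexamples [12] can be sought automatically. Precise results on particular momentum methods have recently appeared in [13,14].

On the other hand, piecewise linear recurrences can simulate Turing machines [15]. Their stability is undecidable when the nonlinearity is prescribed [16]; see [17] for a recent stochastic result. Boundedness under arbitrary switching of coefficients is also undecidable [18]. These results do not settle our question. A convergence theorem concerns *every* set $C$ in *every* Hilbert space, and a scheme that simulates a machine on one set may diverge on another for unrelated reasons.

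In this paper we overcome this difficulty by making the scheme test its own projection. An auxiliary vector loses energy unless $P_C$ acts as the coordinatewise positive part along an orthogonal sequence. In the limit, either the energy vanishes or a prescribed computation runs correctly in each coordinate. This gives three results for schemes with finite memory.

- Adding thirteen projections and some affine combinations to each step of (1.3) can make the region of strong convergence equal to the union of any effectively open set and any effectively closed set in $[0,1]^m$ (Theorem 3.4).
- Every effectively open set is a region of weak convergence for (1.1), with all coefficients constant (Theorem 3.5).
- For gradient methods with several evaluations per step on smooth strongly convex functions, the regions of dimension-independent linear convergence are exactly the effectively open sets (Theorem 3.6).

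In particular, all three convergence questions are undecidable.

## 2. Preliminaries

A mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. A mapping $S$ is a *$k$-strict pseudocontraction* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2.$$

A mapping $D:H\to H$ is *firmly nonexpansive* if

$$\langle Dx-Dy,(x-Dx)-(y-Dy)\rangle\ge0,\quad\forall x,y\in H.\tag{2.1}$$

Metric projections and 1-Lipschitz gradients of convex functions are firmly nonexpansive [19]. If $D$ is firmly nonexpansive, so is $I-D$, and $D^{-1}(0)$ is closed and convex. If also $D0=0$, then

$$\|Dx\|^2+\|x-Dx\|^2\le\|x\|^2,\qquad\|2Dx-x\|\le\|x\|.\tag{2.2}$$

We write $\xi^+=\max\{\xi,0\}$ and apply this operation to vectors coordinatewise.

Fix $\alpha,\beta>0$, $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$, $k,\rho\in[0,1)$ and positive rationals $\beta_0,\gamma_0,\delta_0$ such that

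$$\beta_0+\gamma_0+\delta_0=1,\qquad(\gamma_0+\delta_0)k\le\gamma_0<(1-2\rho)\delta_0.$$

In (1.3) we always take $\alpha_n=1/(n+2)$ and $(\beta_n,\gamma_n,\delta_n)=(\beta_0,\gamma_0,\delta_0)$. The data $(H,C,A,B,S,Q)$ are called *admissible* if:

- $C$ is bounded;
- $A,B:C\to H$ are $\alpha$- and $\beta$-inverse strongly monotone, respectively;
- $S:C\to C$ is a $k$-strict pseudocontraction and $Q:C\to C$ is $\rho$-Lipschitz;
- the set $\Omega$ of fixed points $x^*$ of $S$ for which (1.2) holds with some $y^*\in C$ is nonempty.

**Lemma 2.1** ([6, Theorem 3.2]). *For admissible data and $x_0\in C$, the sequence $\{x_n\}$ in (1.3) converges strongly to the point $x^*=P_\Omega Qx^*$.*

A *scheme* with parameter $t\in[0,1]^m$ has finitely many registers, each holding a point of $H$. Step $n$ executes a fixed finite list of instructions and then copies designated points into the registers. Each instruction forms a new point from available ones in one of three ways:

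1. by an affine combination whose coefficients are polynomials in $t$ over $\mathbb Q$;
2. by applying $P_C$, $I-\lambda A$, $I-\mu B$ or $S$;
3. by the viscosity step $(x,y)\mapsto\alpha_nQx+(1-\alpha_n)y$.

Thus a scheme cannot branch or compute norms. To make every scheme well defined, extend $A,B,S,Q$ to $H$ by composition with $P_C$. Our constructions evaluate them only on $C$.

The *convergence region* of a scheme is the set of $t$ for which its first register converges strongly to $x^*=P_\Omega Qx^*$, for all admissible data and all initial register values in $C$.

A set $O\subset[0,1]^m$ is *effectively open* if some algorithm lists open boxes with rational vertices whose union meets $[0,1]^m$ in $O$. Its complement in $[0,1]^m$ is *effectively closed*. In constructive statements, such sets are given by these algorithms.

A *counter machine* has finitely many nonnegative integer counters and finitely many instructions of two kinds. The first increments a counter and passes to a specified instruction. The second branches according to whether a counter is zero, and decrements it if it is not. We use the universality of these machines in the following form.

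**Lemma 2.2** ([20]). *Given an algorithm that prints a finite or infinite word over a finite alphabet, one can construct a counter machine with some instructions labelled by letters. Started with zero counters, it runs forever, and the labels it executes spell that word.*

Fix rationals $0<\sigma<L$. Let $\mathcal F(H)$ be the class of $\sigma$-strongly convex functions on $H$ with $L$-Lipschitz gradient.

**Lemma 2.3** ([8]). *Finitely many triples $(x_i,g_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy $g_i=\nabla f(x_i)$ and $f_i=f(x_i)$ for some $f\in\mathcal F(\mathbb R^d)$ if and only if, for all $i,j$,*

$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac\sigma2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\sigma(x_i-x_j)\|^2}{2(L-\sigma)}.$$

We also use Tarski's theorem [21] that the first-order theory of the ordered field $\mathbb R$ is decidable.

## 3. Main results

We begin with three lemmas. The first is a case of the classical fact that a nonexpansive mapping is affine on the convex hull of a set on which it is isometric.

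**Lemma 3.1.** *Let $D$ be firmly nonexpansive with $D0=0$. Let $\{f_j\}_{j\in\mathbb Z}$ be bounded and pairwise orthogonal, with $Df_j=f_j$ and $D(-f_j)=0$. Then*

$$D\Big(\sum_jc_jf_j\Big)=\sum_jc_j^+f_j\quad\text{whenever}\quad\sum_j|c_j|\le1.$$

**Proof.** Put $p=\sum c_j^+f_j$, $q=\sum(-c_j)^+f_j$, $y=D(p-q)$ and $z=p-q-y$. Comparing $p-q$ with $f_j$, $-f_j$ and $0$ in (2.1) gives

$$\langle y-f_j,z\rangle\ge0,\qquad\langle y,z+f_j\rangle\ge0,\qquad\langle y,z\rangle\ge0.$$

Add these inequalities with weights $c_j^+$, $(-c_j)^+$ and $1-\sum|c_j|$. Since $\langle p,q\rangle=0$,

$$0\le\langle y,z\rangle-\langle p,z\rangle+\langle y,q\rangle=\langle y-p,z+q\rangle=-\|y-p\|^2.\quad\square$$

The second lemma adapts the simulation idea of [15] to a single damped scalar recurrence with a real parameter. Its sequences vanish at negative indices.

**Lemma 3.2.** *Given effectively open sets $O_1,O_2\subset[0,1]^m$, one can construct a positive integer $\ell$, rationals $a_1,\dots,a_{2\ell}$, nonnegative rational sequences $s^1,s^2$, and a sequence $r$ of rational affine functions of $t$, with the following properties. For $t\in[0,1]^m$, define*

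$$\nu_n=\Big(\sum_{j=1}^{2\ell}a_j\nu_{n-j}+r_n\Big)^+,\quad n\ge0.\tag{3.1}$$

*Then:*

(i) *each of $a,r,s^1,s^2,\nu$ has $\ell_1$-norm at most $1/2$, and $\nu_0=0$;*

(ii) *each $s\in\{r,s^1,s^2\}$ satisfies $s_n=2^{-\ell}s_{n-\ell}$ for $n\ge2\ell$;*

(iii) *for $i=1,2$, we have $t\in O_i$ if and only if $\nu_n>s_n^i$ for some $n$.*

**Proof.** Take real accumulators $\xi_1,\dots,\xi_{2m}$, initially zero. Consider the finite alphabet of commands that add $\pm1$ or $\pm t_j$ to an accumulator, together with "signal 1" and "signal 2".

Enumerate the boxes of $O_1$ and $O_2$ in parallel. Write each box of $O_i$ as $\prod_j(p_j/N,p_j'/N)$, with integers $p_j,p_j'$ and $N\ge1$. For this box, print commands that bring the accumulators to the values $Nt_j-p_j$ and $p_j'-Nt_j$. Then print "signal $i$", and then commands that restore the value zero.

The printed word does not depend on $t$. Moreover, $t\in O_i$ exactly when signal $i$ is at some time issued while all accumulators are positive. Let a counter machine produce this word, as in Lemma 2.2.

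A configuration records the constants $1,t_1,\dots,t_m$, the counters, the accumulators, two flags (initially zero), and an indicator $\chi\in\{0,1\}$ for each instruction. If an instruction tests a counter with value $c$, its two branches have indicators $(\chi-c)^+$ and $\chi-(\chi-c)^+$. The next counters and indicators are linear in these quantities and the current configuration. The accumulators are updated using $\chi t_j=(\chi+t_j-1)^+$. The next value of flag $i$ is

$$\big(\min\{\chi^{(i)},\xi_1,\dots,\xi_{2m}\}\big)^+,$$

where $\chi^{(i)}$ is the sum of the indicators labelled "signal $i$". Note that $\min\{\xi,\eta\}=\xi-(\xi-\eta)^+$.

Store each signed quantity $\xi$ as the pair $(\xi^+,(-\xi)^+)$. One machine step is then a composition of finitely many maps $q\mapsto(W_jq)^+$ with rational matrices $W_j$. We may assume there are at least two. Arrange the $W_j$ in a cyclic block matrix $W$ of size $d$, which has zero diagonal. Let $q_0\in[0,1]^d$ contain the initial configuration in its first block and zeros elsewhere. Number the two flags of that block as coordinates 1 and 2. With $q_{h+1}=(Wq_h)^+$, we obtain

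$$t\in O_i\iff q_h^i>0\text{ for some }h.\tag{3.2}$$

Multiplying $W$ by a positive number preserves (3.2). So we may assume $\sum_{i,j}|W_{ij}|\le1$, and then $q_h\in[0,1]^d$ for all $h$.

Next we compute the coordinates one at a time. Put $\ell=2^{d+2}$ and

$$a_{\ell+2^i-2^j}=W_{ij}\quad(i\ne j),$$

with all other $a_j$ equal to zero. The displayed indices are distinct. Call $n\ge0$ *active* if $n\equiv2^i\pmod\ell$ for some $1\le i\le d$. Set $r_{2^i}=q_0^i$. Set $r_n=0$ at all other active indices and $r_n=-1$ at inactive indices $n\ge0$.

We claim, by induction, that $\nu_{h\ell+2^i}=q_h^i$ and that $\nu$ vanishes at inactive indices. The latter assertion follows from $\sum|a_j|\le1$. For the former, suppose that $i'\ne j'$ and

$$2^i-2^{i'}+2^{j'}\equiv2^j\pmod\ell.$$

By the choice of $\ell$, this means $2^i+2^{j'}=2^{i'}+2^j$, so $i'=i$ and $j'=j$. Hence the argument in (3.1) at $n=h\ell+2^i$ is $(Wq_{h-1})^i$ if $h\ge1$, and $q_0^i$ if $h=0$. This proves the claim.

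For $n\ge0$, put $s_n^i=0$ if $n\equiv2^i\pmod\ell$, and $s_n^i=1$ otherwise. Then (3.2) gives (iii). Finally, multiply $a_j$ by $2^{-j}$ and each of $r_n,s_n^i,\nu_n$ by $2^{-n-2}$. This preserves (3.1) and (iii), and gives (i) and (ii). $\square$

The third lemma describes the one convex set used in all our counterexamples. Let $X=\ell_2(\mathbb Z)$, with standard basis $\{\epsilon_j\}$ and closed unit ball $\mathbb B$. Define

$$V\epsilon_j=\epsilon_{j-1},\qquad J\epsilon_j=\epsilon_{-j},\qquad U=V^{-1}\big(I-\tfrac35V\big)\big(V-\tfrac35I\big)^{-1}.$$

Since $\|(I-\frac35V)x\|=\|(V-\frac35I)x\|$, the operator $U$ is orthogonal. From $JVJ=V^*$ we get $JUJ=U^*$. Thus $J$ and $UJ$ are orthogonal involutions, that is, reflections in closed subspaces $X_1$ and $X_2$, respectively. In $H_*=X\oplus\mathbb R^2$, put

$$C_0=\{x\in2\mathbb B:x\ge0\},\quad C_1=X_1\cap2\mathbb B,\quad C_2=X_2\cap2\mathbb B,\quad C_3=3\mathbb B,$$

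$$h_0=(0,0),\quad h_1=(2,0),\quad h_2=(-1,1),\quad h_3=(1,0),\quad b_*=(-6,-12).$$

Let $C_*=\operatorname{conv}\bigcup_{i=0}^3(C_i+h_i)$. As the convex hull of finitely many weakly compact convex sets, it is closed and bounded.

**Lemma 3.3.** *For $x\in2\mathbb B$ and $j\in\mathbb Z$,*

$$\begin{aligned}P_{C_*}(b_*+x)&=x^+,& P_{C_*}(b_*+14h_3+x)&=h_1+P_{X_1}x,\\ P_{C_*}(b_*+10\epsilon_j)&=h_3+3\epsilon_j,& P_{C_*}(b_*-14h_3+x)&=h_2+P_{X_2}x.\end{aligned}$$

**Proof.** For $x\in X$ and $\eta\in\mathbb R^2$, we have $P_{C_*}(x+\eta)=P_{C_i}x+h_i$ provided that

$$\langle x-P_{C_i}x,y-P_{C_i}x\rangle+\langle\eta-h_i,h_l-h_i\rangle\le0,\quad\forall l\ne i,\ y\in C_l.$$

For $i=0,1,2$ and $\|x\|\le2$, the first term equals $\langle x-P_{C_i}x,y\rangle\le6$. The corresponding values of $\eta-h_i$ are $(-6,-12)$, $(6,-12)$ and $(-19,-13)$. In each case the second term is at most $-6$. For $i=3$, $x=10\epsilon_j$ and $\eta=b_*$, the first term is at most $-7$ and the second is at most $7$. $\square$

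**Theorem 3.4.** *Let $O\subset[0,1]^m$ be effectively open and let $K\subset[0,1]^m$ be effectively closed. One can construct a scheme whose convergence region is exactly $O\cup K$. Each step consists of (1.3), thirteen further evaluations of $P_C$, and affine combinations. For $t\in O$, every register converges strongly to $x^*$.*

**Proof.** Apply Lemma 3.2 to $O_1=O$ and $O_2=[0,1]^m\setminus K$. We first define an auxiliary process for an arbitrary firmly nonexpansive mapping $P:H\to H$ and arbitrary points $b_n\in H$. Put

$$D_nx=P(b_n+x)-Pb_n.$$

The state $Z_n$ consists of two vectors $w_n,v_n$ and the $2\ell$ preceding values of five sequences $w,u,\hat r,\hat s^1,\hat s^2$. We use the Hilbert product norm on states. One step has three parts.

The first part performs the computation:

$$\begin{cases}\hat s_n=2^{-\ell}\hat s_{n-\ell}+\displaystyle\sum_{j=0}^{2\ell-1}(s_j-2^{-\ell}s_{j-\ell})w_{n-j},\qquad s\in\{r,s^1,s^2\},\\ u_n=D_n\Big(\displaystyle\sum_{j=1}^{2\ell}a_ju_{n-j}+\hat r_n\Big),\\ e_n=D_n(u_n-\hat s_n^2).\end{cases}\tag{3.3}$$

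The second part performs four tests:

$$\begin{cases}w_n'=\frac14D_n(4w_n),\\ w_n''=w_n'+\frac14D_n(-4w_n'),\\ w_n'''=D_n(w_n''-v_n)-D_n(-v_n),\\ v_n'=D_n(v_n+\hat s_n^1-u_n)-D_n(\hat s_n^1-u_n).\end{cases}\tag{3.4}$$

For the third part, put

$$g_n=D_n(20w_n)-6w_n,\qquad R_n^\pm x=2\big[D_n(\pm14g_n+x)-D_n(\pm14g_n)\big]-x,$$

and set

$$v_{n+1}=\tfrac35v_n'+\tfrac45w_n''',\qquad w_{n+1}=R_n^-R_n^+\big(\tfrac45v_n'-\tfrac35w_n'''\big).\tag{3.5}$$

Apart from $Pb_n$, the three parts use $2+6+5=13$ evaluations of $P$. A sequence of states obeying these rules is called a *run*. We write $\omega_0=0$ and $\omega_h=\frac45(\frac35)^{h-1}$ for $h\ge1$, so that $\sum_h\omega_h=2$.

*Step 1. The energy $E_n=\|w_n\|^2+\|v_n\|^2$ is nonincreasing and controls the state.*

Each line of (3.4) applies a firmly nonexpansive mapping that fixes $0$, to $w_n,w_n',w_n''$ and $v_n$, respectively. By (2.2), $\|R_n^\pm x\|\le\|x\|$. The $2\times2$ coefficient matrix in (3.5) is orthogonal. Hence (2.2) gives

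$$E_n-E_{n+1}\ge\|w_n-w_n'\|^2+\|w_n'-w_n''\|^2+\|w_n''-w_n'''\|^2+\|v_n-v_n'\|^2.\tag{3.6}$$

In each recurrence in (3.3), the feedback coefficients have absolute sum at most $1/2$. Also $\|D_nx\|\le\|x\|$, and $\|w_n\|\le\sqrt{E_l}$ for $n\ge l$. So there are $c\ge1$ and $\vartheta\in(0,1)$, independent of $H$, $P$, $\{b_n\}$ and the run, such that

$$\|Z_n\|\le c\big(\vartheta^{n-l}\|Z_l\|+\sqrt{E_l}\big)\le2c\|Z_l\|,\quad n\ge l.\tag{3.7}$$

Call a run *lossless* if it is defined and bounded for all $n\in\mathbb Z$, and both $D_n=D$ and $E_n=E$ are independent of $n$.

*Step 2. In a lossless run, $E=0$ if $t\in O$, and $e_n=0$ for all $n$ if $t\in K$.*

By (3.6), $w_n=w_n'=w_n''=w_n'''$ and $v_n=v_n'$. Thus

$$D(4w_n)=4w_n,\qquad D(-4w_n)=0.$$

Applying (2.1) to $4w_n$ and $-4w_l$ gives $\langle w_n,w_l\rangle\ge0$ for all $n,l$. By (3.5) and boundedness,

$$v_n=\sum_{h\ge1}\omega_hw_{n-h}.\tag{3.8}$$

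The closed convex set $D^{-1}(0)$ contains $0$ and every $-4w_l$, so it contains $-v_n$. The third test now reads $D(w_n-v_n)=w_n$. Comparison with $0$ in (2.1) gives $\langle w_n,v_n\rangle\le0$. Since $\omega_h>0$ for $h\ge1$, the vectors $w_n$ are pairwise orthogonal. Lemma 3.1 yields

$$D\Big(\sum_jc_jw_j\Big)=\sum_jc_j^+w_j\quad\text{whenever}\quad\sum_j|c_j|\le4.\tag{3.9}$$

By Lemma 3.2(ii), the unique bounded solution of the first recurrence in (3.3) is $\hat s_n=\sum_hs_hw_{n-h}$. By (3.1), (3.9) and Lemma 3.2(i), the sequence $\sum_h\nu_hw_{n-h}$ solves the second recurrence. That recurrence has at most one bounded solution, because its right side is a $\frac12$-contraction in the supremum norm. Therefore $u_n=\sum_h\nu_hw_{n-h}$. Using (3.9) again,

$$e_n=\sum_h(\nu_h-s_h^2)^+w_{n-h},\tag{3.10}$$

$$v_n'=\sum_h\big[(\omega_h+s_h^1-\nu_h)^+-(s_h^1-\nu_h)^+\big]w_{n-h}.\tag{3.11}$$

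If $t\in K$, every coefficient in (3.10) is zero.

If $t\in O$, there is $h\ge1$ with $\nu_h>s_h^1$. The corresponding coefficient in (3.11) is strictly smaller than $\omega_h$. Since $v_n'=v_n$, orthogonality and (3.8) force $w_{n-h}=0$. This holds for every $n$, so $E=0$.

*Step 3. The following statements hold for arbitrary runs.*

(a) *If $t\in O$, there are $N$ and $M$, independent of $H$, $P$, $\{b_n\}$ and the run, such that for all $l$,*

$$\|Z_{l+N}\|\le\tfrac12\|Z_l\|+M\max_{l\le n<l+N}\|b_{n+1}-b_n\|.\tag{3.12}$$

(b) *If $t\in K$ and $\|b_{n+1}-b_n\|\to0$, then $e_n\to0$ strongly.*

We use an invariance argument of LaSalle type. Suppose we have runs $Z^j$ in Hilbert spaces $H_j$, on time intervals that exhaust $\mathbb Z$, with uniformly bounded states. Suppose also that, for each fixed $n$,

$$E_n^j-E_{n+1}^j\to0,\qquad\|b_{n+1}^j-b_n^j\|\to0\qquad(j\to\infty).\tag{3.13}$$

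Take the Hilbert space ultraproduct of the $H_j$ along a free ultrafilter. The mappings $D_0^j$ induce on it a firmly nonexpansive mapping $D$ with $D0=0$. For each fixed $n$, the mappings $D_n^j$ induce the same $D$, since

$$\sup_x\|D_n^jx-D_0^jx\|\le2\|b_n^j-b_0^j\|\to0.$$

The classes of the sequences $(Z_n^j)_j$ therefore form a lossless run.

To prove (b), suppose $\|e_{n_j}\|\ge\varepsilon>0$ with $n_j\to\infty$, and move the time origin to $n_j$. The states are bounded by (3.7), and (3.13) holds because $E_n$ converges. We obtain a lossless run with $e_0\ne0$, contrary to Step 2.

To prove (a), suppose that for every $j$ some run violates (3.12) with $N=3j^2$ and $M=j$. Shift time so that $l=0$. By (3.7), $Z_0^j\ne0$. Replacing $P$ by $\tau P(\cdot/\tau)$ and $b_n$ by $\tau b_n$ scales runs by $\tau$, so we may assume $\|Z_0^j\|=1$. Then

$$\|Z_{3j^2}^j\|>\tfrac12,\qquad\|b_{n+1}^j-b_n^j\|\le2c/j\quad(0\le n<3j^2).$$

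By (3.7) with $l=2j^2$, we have $E_{2j^2}^j\ge(4c)^{-2}$ for large $j$. Divide $[0,2j^2]$ into $j$ intervals of length $2j$. Since $E_0^j\le1$, the energy drops by at most $1/j$ on one of them. Move the time origin to its midpoint. Then (3.13) holds, and we obtain a lossless run with $E\ge(4c)^{-2}$. This again contradicts Step 2.

*Step 4. Let $t\notin O$, $P=P_{C_*}$ and $b_n\equiv b_*$. There is a run with $w_n=\epsilon_n/2$ and $g_n=h_3$ for all $n\ge0$. If also $t\notin K$, then $\{e_n\}$ has no strong limit.*

Start with $w_0=\epsilon_0/2$, $v_0=\frac12\sum_h\omega_h\epsilon_{-h}$ and all stored past values zero. We show by induction that

$$w_n=\tfrac12\epsilon_n,\qquad v_n=\tfrac12\sum_{h\ge1}\omega_h\epsilon_{n-h}.\tag{3.14}$$

Suppose this holds up to time $n$. By Lemma 3.3, $D_nx=x^+$ on $2\mathbb B$. This ball contains every combination of the vectors $\epsilon_j/2$ whose coefficients have absolute sum at most 4. Consequently,

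$$\hat s_n=\sum_{h=0}^ns_hw_{n-h},\qquad u_n=\sum_{h=0}^n\nu_hw_{n-h},\qquad e_n=\sum_{h=0}^n(\nu_h-s_h^2)^+w_{n-h}.$$

The vectors $w_n$ and $v_n$ are nonnegative and have disjoint supports, so $w_n'''=w_n''=w_n'=w_n$. Since $t\notin O$, we have $\hat s_n^1-u_n\ge0$, and hence $v_n'=v_n$.

Lemma 3.3 also gives $g_n=h_3$, and $R_n^+=J$, $R_n^-=UJ$ on $2\mathbb B$. Finally,

$$\tfrac45v_n-\tfrac35w_n=\big(V-\tfrac35I\big)\big(I-\tfrac35V\big)^{-1}w_n=\tfrac12U^{-1}\epsilon_{n+1}.$$

Thus (3.5) gives (3.14) at time $n+1$.

The sequence $\{e_n\}$ is bounded and tends to zero coordinatewise, so it is weakly null. If $t\notin K$, some $(\nu_h-s_h^2)^+$ is positive, and $\|e_n\|$ increases to a positive limit. Hence $\{e_n\}$ has no strong limit.

*Step 5. Construction of the scheme.*

Run (1.3) together with the auxiliary process, taking $P=P_C$ and $b_n=x_n-\mu Bx_n$. The point $Pb_n=z_n$ is already computed in (1.3). Store $x_n$, and store each component $\zeta$ of $Z_n$ as the point $x_n+\zeta$. All linear operations of the process then become affine combinations of available points. At the end of step $n$, put $x_{n+1}+e_n$ in the first register. This is a scheme of the stated form.

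For admissible data, Lemma 2.1 gives $x_n\to x^*$, so $\|b_{n+1}-b_n\|\to0$. If $t\in O$, then (3.7) and (3.12) give $Z_n\to0$. Since $\|e_n\|\le2\|Z_{n+1}\|$, every register converges to $x^*$. If $t\in K$, the first register converges to $x^*$ by Step 3(b).

If $t\notin O\cup K$, take

$$H=H_*,\quad C=C_*,\quad A\equiv-b_*/\lambda,\quad B\equiv-b_*/\mu,\quad S=I,\quad Q\equiv0,\quad x_0=0.$$

Since $P_{C_*}b_*=0$, we have $0\in\Omega$, and these data are admissible. Moreover, $x_n\equiv0$ and $b_n\equiv b_*$. The initial vectors of Step 4 lie in $C_*$. With these initial values, the first register has no strong limit. $\square$

Neither the viscosity term nor the mapping $S$ is responsible for this behaviour.

**Theorem 3.5.** *Let $O\subset[0,1]^m$ be effectively open. One can construct a scheme that uses only affine combinations, one evaluation of $I-\lambda A$ and thirteen projections per step, and for which the following are equivalent:*

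(i) *$t\in O$;*

(ii) *the first register converges weakly to a point of $VI(A,C)$, for every $H$, every bounded $C$, every $\alpha$-inverse strongly monotone $A$ and all initial values in $C$.*

**Proof.** Put $b_n=x_n-\lambda Ax_n$ and $x_{n+1}=P_Cb_n$. The mapping $P_C(I-\lambda A)$ is averaged and has a fixed point. Hence $x_n$ converges weakly to a point of $VI(A,C)$, and $\|x_{n+1}-x_n\|\to0$ [19, Chapters 4 and 5].

Run the auxiliary process with $P=P_C$, omit $e_n$, and put $x_{n+1}+g_n$ in the first register. If $t\in O$, then (3.12) gives $Z_n\to0$, and hence $g_n\to0$.

If $t\notin O$, take $C=C_*$, $A\equiv-b_*/\lambda$, $x_0=0$ and the run of Step 4. After the first step, the first register is constantly $h_3$. This point does not solve (1.1), since $\langle Ah_3,0-h_3\rangle=-6/\lambda$. $\square$

For linear convergence there is a complete description. A *gradient method* is defined like a scheme, with affine combinations and applications of $I-L^{-1}\nabla f$ as its only instructions. Let $\Delta_n$ be the distance, in the product norm, from its registers at time $n$ to $(x^*,\dots,x^*)$, where $x^*$ minimizes $f$. Put

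$$\kappa_n(t)=\sup\{\Delta_n: d\ge1,\ f\in\mathcal F(\mathbb R^d),\ \Delta_0\le1\}.$$

By scaling, $\kappa_{n+n'}\le\kappa_n\kappa_{n'}$. So $\kappa_n(t)\to0$ if and only if $\kappa_n(t)<1$ for some $n$, and the decay is then geometric. We call the set of such $t$ the *region of linear convergence*.

**Theorem 3.6.** *A subset of $[0,1]^m$ is the region of linear convergence of a gradient method if and only if it is effectively open. For each effectively open set, one can construct such a method with thirteen gradient evaluations per step.*

**Proof.** Translate the minimizer to $0$. The first $n$ steps of a method, in any Hilbert space, are unchanged when $f$ is restricted to the span of the initial points and the gradients evaluated in those steps. Thus $\kappa_n$ also bounds runs in infinite-dimensional spaces. Moreover, the dimension in its definition can be fixed at a value computable from $n$ and the method.

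By Lemma 2.3, the condition $\kappa_n(t)<1$ is therefore expressed by a computable first-order formula over $\mathbb R$. The mapping $I-L^{-1}\nabla f$ is nonexpansive and fixes $0$. Induction over the instructions shows that the points computed in $n$ steps are Lipschitz in $t$, uniformly over $f$ and over initial states with $\Delta_0\le1$. Hence $\kappa_n$ is continuous. By Tarski's theorem, we can list all rational open boxes whose intersection with $[0,1]^m$ lies in one of the relatively open sets $\{\kappa_n<1\}$. So the region is effectively open.

Conversely, let $O$ be effectively open. Take

$$x_{n+1}=x_n-L^{-1}\nabla f(x_n),\qquad b_n=x_n,\qquad P=\frac{\nabla f-\sigma I}{L-\sigma}.$$

The mapping $P$ is a 1-Lipschitz gradient of a convex function, so it is firmly nonexpansive. Run the auxiliary process without $e_n$, and store its state as in Step 5. This is a gradient method with $1+12$ evaluations per step.

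We have $\|x_n-x^*\|\le(1-\sigma/L)^n\|x_0-x^*\|$. If $t\in O$, this estimate, (3.7) and (3.12) give $\kappa_n(t)\to0$.

If $t\notin O$, consider on $H_*$ the function

$$f(x)=\frac\sigma2\|x\|^2+\frac{L-\sigma}{2}\big(\|b_*+x\|^2-\operatorname{dist}(b_*+x,C_*)^2\big).$$

Its gradient is $\sigma x+(L-\sigma)P_{C_*}(b_*+x)$. Hence $f\in\mathcal F(H_*)$ and $x^*=0$. For $x_0=0$, the mappings $D_n$ are those of Step 4. That step gives a run with $\Delta_0\le1$ and $\Delta_n\ge1/2$ for all $n$. Thus $\kappa_n(t)\not\to0$. $\square$

**Corollary 3.7.** *There is a single scheme with one parameter for which neither the rational points of its convergence region nor the other rational points of $[0,1]$ can be listed by an algorithm. The weak convergence property in Theorem 3.5(ii), and linear convergence of gradient methods, are likewise undecidable within fixed one-parameter families.*

**Proof.** Let $\mathcal H\subset\mathbb N$ be the halting set. Let $I_j=(2^{-j-1},2^{-j})$, with midpoint $t_j$. Put

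$$O=\bigcup_{j\in\mathcal H}I_{2j},\qquad K=[0,1]\setminus\Big(\bigcup_{j\in\mathbb N}I_{2j}\cup\bigcup_{j\in\mathcal H}I_{2j+1}\Big).$$

Then $t_{2j}\in O\cup K$ exactly when $j\in\mathcal H$, and $t_{2j+1}\in O\cup K$ exactly when $j\notin\mathcal H$. No algorithm lists $\mathbb N\setminus\mathcal H$. Apply Theorem 3.4 to $O$ and $K$, and Theorems 3.5 and 3.6 to $O$. $\square$

**Corollary 3.8.** *Assume that ZFC is consistent. There is a scheme without parameters that converges strongly to $x^*=P_\Omega Qx^*$ for all admissible data and all initial values in $C$, although ZFC does not prove this.*

**Proof.** Let $O=\emptyset$. Describe the complement of $K$ by an algorithm that searches for a contradiction in ZFC and, if it finds one, lists an interval containing $[0,1]$. Apply Theorem 3.4 and set $t=0$. The proof of that theorem shows, within ZFC, that the convergence statement is equivalent to the consistency of ZFC. Gödel's second incompleteness theorem gives the conclusion. $\square$

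**Corollary 3.9.** *The Mandelbrot set, rescaled from $[-2,2]^2$ to $[0,1]^2$, is the convergence region of a scheme.*

**Proof.** Its complement is the union over $n$ of the open sets on which the $n$th iterate of $0$ under $z\mapsto z^2+c$ has modulus greater than 2. By Tarski's theorem, this union is effectively open. Apply Theorem 3.4 with $O=\emptyset$. $\square$

**Remark 3.10.** The schemes of Theorem 3.4 converge for every $t$ when $H$ is finite-dimensional. Indeed, an ultrapower of $H$ then has the same dimension. Only finitely many of the orthogonal vectors $w_n$ in a lossless run can be nonzero, so (3.8) gives $E=0$. The argument of Step 3(b) yields $E_n\to0$, and (3.7) yields $Z_n\to0$.

Our results therefore concern convergence in all Hilbert spaces and rates that are uniform in the dimension. They do not determine whether convergence in each finite dimension separately is decidable. They also leave open the least number of evaluations per step needed for undecidability.

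## References

[1] W. Takahashi, M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 118 (2003) 417–428.

[2] N. Nadezhkina, W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 128 (2006) 191–201.

[3] G.M. Korpelevich, An extragradient method for finding saddle points and for other problems, Ekonom. i Mat. Metody 12 (1976) 747–756.

[4] R.U. Verma, On a new system of nonlinear variational inequalities and associated iterative algorithms, Math. Sci. Res. Hot-Line 3 (1999) 65–68.

[5] L.C. Ceng, C. Wang, J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008) 375–390.

[6] Y. Yao, Y.-C. Liou, S.M. Kang, Approach to common elements of variational inequality problems and fixed point problems via a relaxed extragradient method, Comput. Math. Appl. 59 (2010) 3472–3480.

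[7] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014) 451–482.

[8] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[9] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

[10] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[11] M. Upadhyaya, S. Banert, A.B. Taylor, P. Giselsson, Automated tight Lyapunov analysis for first-order methods, Math. Program. 209 (2025) 133–170.

[12] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, IEEE Control Syst. Lett. 7 (2023) 2485–2490.

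[13] M. Hernanz, The optimal rate constant of heavy-ball momentum on smooth strongly convex functions, arXiv:2611.12310 (2026).

[14] D. Pasechnyuk-Vilensky, M. Takáč, Exact (non-)accelerations of heavy-ball discretizations, arXiv:2611.13584 (2026).

[15] H.T. Siegelmann, E.D. Sontag, On the computational power of neural nets, J. Comput. System Sci. 50 (1995) 132–150.

[16] V.D. Blondel, O. Bournez, P. Koiran, J.N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, J. Comput. System Sci. 62 (2001) 442–462.

[17] B. Baeumer, C. Kresin, Undecidability of stationarity for signed ReLU Hawkes processes, arXiv:2612.04766 (2026).

[18] V.D. Blondel, J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems Control Lett. 41 (2000) 135–140.

[19] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, Cham, 2017.

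[20] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

[21] A. Tarski, A Decision Method for Elementary Algebra and Geometry, second ed., University of California Press, Berkeley, 1951.
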